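# Necessary and sufficient conditions of finite order for regular extremals of analytic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems of ordinary differential equations with endpoint constraints are studied near an extremal whose second variation may be degenerate. The control set is compact. It is given by constraints with linearly independent gradients, or by a polytope for controls that enter linearly. All Pontryagin multipliers are assumed regular: they satisfy the strict minimum condition and the strengthened Legendre condition, and the jumps of the control are simple and transversal. Normality, uniqueness of multipliers and strict complementarity are not assumed. For $C^2$ data, strong minimality is reduced exactly to a finite-dimensional problem. For analytic data, the extremal is a strict strong minimum if and only if the violation function has growth of some finite order, and if and only if the minimum is finitely determined. A nonstrict minimum satisfies a Hölder error bound. Polynomial examples show that regularity cannot be replaced by quadratic growth of the Hamiltonian, or required of one multiplier only.

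**Mathematics Subject Classification.** 49K15, 49K40, 32B20.

**Keywords and phrases.** Strong minimum, higher-order conditions, violation function, broken extremal, Łojasiewicz inequality, finite determinacy.

## 1. Introduction

This paper deals with extremals that second-order conditions leave undecided. We consider ordinary differential equations with control constraints and endpoint constraints. For the second-order theory of such problems see Levitin, Milyutin and Osmolovskii [11], Milyutin and Osmolovskii [13], Bonnans and Osmolovskii [6], and Bonnans, Dupuis and Pfeiffer [5]. For discontinuous controls see Agrachev, Stefani and Zezza [3], Osmolovskii [14], Osmolovskii and Maurer [16], and Agrachev and Motta [2].

Our starting point is Theorem 4.1 of Osmolovskii [15]. It assumes linear independence of the gradients of active control constraints, growth of the Hamiltonian, and coercivity of a maximum of quadratic forms on the critical cone. It concludes that the *violation function* $\sigma$, which adds the excess of the cost to the residuals of the constraints, grows quadratically. The matching necessary condition asks for nonnegativity. If the maximum is nonnegative but vanishes in a nonzero critical direction, as happens at a first conjugate point, neither condition gives an answer.

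Growth of $\sigma$ of any order is sufficient for a strict minimum, and the general scheme of [11] is not tied to order two. This raises two questions. Is every strict minimum detected by some finite order? Can the condition of a given order be expressed in finite-dimensional terms? For analytic programs in $\mathbb R^n$, the Łojasiewicz inequality answers the first question affirmatively. In optimal control the answer is negative in general. Example 8.2 is a polynomial problem with linearly independent gradients, a unique multiplier and quadratic growth of the Hamiltonian, whose strict global minimum is exponentially flat.

We answer both questions affirmatively for *regular* extremals (Def. 2.1) of problems with a compact control set. The class contains continuous, broken and bang-bang extremals, possibly abnormal and with many multipliers.

* For $C^2$ data there is a finite-dimensional family of processes that dominates all nearby processes in cost and constraints (Thm. 3.1). Strong minimality, and growth of each order $\nu\ge2$, can be tested on this family without loss (Cor. 3.2).
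* For analytic data, a strict strong minimum is equivalent to growth of $\sigma$ of finite order, and to finite determinacy. The least order in $[2,\infty)$ exists and is rational (Thm. 3.3).
* For analytic data, either the extremal is a strong minimum and a Hölder error bound holds, or the cost decreases at a finite order along a feasible arc (Thm. 3.4).

Our hypotheses are stronger than those of [15] in some respects, since every multiplier has to be regular. In return nothing is assumed about the second variation. Singular arcs, simultaneous switchings and state constraints are not covered, and we give no a priori bound for the order.

The closest earlier results are of two kinds. The reduction of bang-bang problems to their switching times in [3,16] yields strong minimality when the reduced second variation is positive definite. Subanalyticity of value functions is known for control-affine systems with quadratic cost, without control constraints or singular minimizers; see Agrachev and Gauthier [1] and Trélat [21]. For linear-quadratic problems with linear control constraints, a regular synthesis was constructed by Brunovský [7]. We know of no earlier exact reduction, or finite-order criterion, for a degenerate strong minimum under control and endpoint constraints.

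Section 2 states the problem and Section 3 the results. Section 4 introduces broken extremals and Section 5 three auxiliary assertions. The theorems are proved in Sections 6 and 7, and Section 8 contains examples. The basic lemmas are proved in Section 9. Section 10 bounds the number of switchings of a piecewise analytic system.

We use standard facts on relaxed controls [22] and subanalytic sets [4,8], and several borrowed ideas. The violation function comes from [11], and broken extremals from Morse theory [12]. Passing to finite dimensions before applying the Łojasiewicz inequality is the method of Simon [19]. The link between growth and determinacy is modelled on Kuo [10]. The bound in Section 10 is a version of results of Brunovský [7], Sussmann [20] and Shen [18]; we prove it in the form needed here.

## 2. Strong minima. Regular extremals

On a fixed interval $[0,T]$ consider the problem
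$$\dot y=f(u,y),\qquad u(t)\in U\quad\text{a.e.},\tag{2.1}$$
$$\phi_i(\eta)\le0,\ \ i=1,\dots,r_1,\qquad \phi_i(\eta)=0,\ \ i=r_1+1,\dots,r,\tag{2.2}$$
$$J:=\phi_0(\eta)\to\min,\tag{2.3}$$
where $y\in\mathbb R^n$ and $\eta=(y(0),y(T))$. The controls form two groups, either of which may be absent, and $U=V\times Q$ has more than one point.

* The set $V=\{g\le0\}$ is compact. At each of its points the gradients of the active components of $g$ are linearly independent.
* The set $Q$ is a convex polytope, and $f$ is affine in the second group of controls.

The maps $f$, $g$ and $\phi=(\phi_0,\dots,\phi_r)$ are $C^2$. The problem is *analytic* if they are real analytic. Integral costs and dependence on time are included by adding state variables.

Set $U_0=V\times\operatorname{vert}Q$. Using continuous barycentric weights on $Q$, we write each $v\in U$ as the mean of a probability measure $\omega_v$ on $U_0$ with $f(v,y)=\int f(\cdot,y)\,d\omega_v$ for all $y$.

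A *pair* $w=(u,y)$ consists of a measurable $U$-valued function $u$ and an absolutely continuous function $y$. It is a *process* if it satisfies (2.1), and it is *feasible* if it also satisfies (2.2). We write $\phi(w)$ for $\phi(\eta)$ and put
$$\rho(w,w')=\|y-y'\|_\infty+\|u-u'\|_1 .$$
For $a,b\in\mathbb R^{r+1}$, the relation $a\preceq b$ means $a_i\le b_i$ for $0\le i\le r_1$ and $a_i=b_i$ for $i>r_1$.

Fix a feasible $\bar w=(\bar u,\bar y)$. We discard the inactive inequalities in (2.2) and subtract a constant from the cost, so that $\phi(\bar w)=0$. The process $\bar w$ is a *strong minimum* if $J(w)\ge0$ for all feasible $w$ with $\|y-\bar y\|_\infty$ small. It is a *Pontryagin minimum* if this holds for $\rho(w,\bar w)$ small. The minimum is *strict* if $J(w)>0$ for such $w\ne\bar w$. Since $U$ is compact, strong and bounded strong minima coincide.

Let $z=(y,p)$, where $p$ is a row vector, and $H(u,z)=pf(u,y)$. For a row vector $\mu\in\mathbb R^{r+1}$ define $p^\mu$ by
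$$-\dot p=H_y(\bar u,\bar y,p),\qquad p(T)=\mu\phi_{y_T}(\bar\eta),$$
and set $\bar z^\mu=(\bar y,p^\mu)$. A nonzero $\mu$ is a *multiplier* if $\mu_i\ge0$ for $i\le r_1$, if $p^\mu(0)=-\mu\phi_{y_0}(\bar\eta)$, and if $\bar u(t)$ minimizes $H(\cdot,\bar z^\mu(t))$ on $U$ for a.a. $t$. A Pontryagin minimum has a multiplier [15, Thm. 2.4].

**Definition 2.1.** Let $\bar u$ be piecewise continuous, with a finite, possibly empty, set of jumps $\Theta\subset(0,T)$. A multiplier $\mu$ is *regular* if the following hold.

(R1) For every $t\in[0,T]$, the minimizers of $H(\cdot,\bar z^\mu(t))$ on $U_0$ are exactly $\bar u(t-)$ and $\bar u(t+)$. At $t=0,T$ only one limit is taken.

(R2) At each such minimizer, let $a\ge0$ be the Karush–Kuhn–Tucker multiplier of $g\le0$. The Hessian of $H+ag$ in the first group of controls is positive definite on the subspace $\{\zeta\mid g_j'\zeta=0\text{ whenever }a_j>0\}$.

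(R3) At each $\theta\in\Theta$ we have $H_y^-f^+-H_y^+f^->0$, where the superscripts denote values at $(\bar u(\theta\pm),\bar z^\mu(\theta))$.

We call $\bar w$ a *regular extremal* if it has a multiplier and all its multipliers are regular.

**Remark 2.2.** Suppose that the system is control-affine, the integrand of the cost is strongly convex in $u$, and $U=V$ with $g$ convex. Then every extremal whose multipliers all have $\mu_0>0$ is regular. If $U=Q$, Definition 2.1 describes bang-bang extremals with simple transversal switchings. Strict complementarity is not required in (R2), so arbitrarily small variations may create or destroy boundary arcs.

## 3. Growth of finite order. Main results

As in [11,15], the violation function of a pair is
$$\sigma(w)=\sum_{i=0}^{r_1}\phi_i(\eta)_++\sum_{i=r_1+1}^r|\phi_i(\eta)|+\|\dot y-f(u,y)\|_1 .$$
For $\nu\ge2$, we say that *sufficiency of order $\nu$* holds if there is $c>0$ such that
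$$\sigma(w)\ge c\,\rho(w,\bar w)^\nu\quad\text{for all pairs with }\|y-\bar y\|_\infty\text{ small}.\tag{3.1}$$
This implies a strict strong minimum.

**Theorem 3.1.** *Let $\bar w$ be a regular extremal. There exist a compact semialgebraic set $X$ in a Euclidean space, a compact set $X_0\subset X$, a $\rho$-Lipschitz family of processes $w_x$, $x\in X$, with $w_x=\bar w$ on $X_0$, and constants $c,C>0$ with the following property.*

*For every process $w$ with $\|y-\bar y\|_\infty$ small there is $\tau\ge0$ such that, for every $b\in\mathbb R^{r+1}$ with $|b|\le c\tau$, some $x\in X$ satisfies*
$$\phi(w_x)\preceq\phi(w)+b,\qquad \rho(w,w_x)^2\le C\tau.\tag{3.2}$$
*Both $\tau$ and $\operatorname{dist}(x,X_0)$ tend to zero, uniformly, as $\|y-\bar y\|_\infty\to0$. If the problem is analytic, the maps $x\mapsto\phi(w_x)$ and $(x,t)\mapsto y_x(t)$ are subanalytic.*

The family is explicit. It consists of solutions of the Hamiltonian system whose costate may jump at fixed times, modified by a shift of the initial state and finitely many needle variations at fixed times. Taking $b=(-c\tau,0,\dots,0)$ shows that every nearby process outside the family is strictly improved by a member of it.

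**Corollary 3.2.** *Let $\bar w$ be a regular extremal.*

*(a) It is a strong minimum if and only if $J(w_x)\ge0$ for all feasible $w_x$ with $x$ near $X_0$. The minimum is strict if and only if, in addition, equality occurs only for $w_x=\bar w$.*

*(b) For any $\nu\ge2$, sufficiency of order $\nu$ holds if and only if $\sigma(w_x)\ge c\|y_x-\bar y\|_\infty^\nu$ for some $c>0$ and all $x$ near $X_0$.*

Let $G$ be the reference curve with its jumps filled by segments:
$$G=\{(v,\bar y(t))\mid t\in[0,T],\ v\in[\bar u(t-),\bar u(t+)]\}.$$
We call $\bar w$ a *finitely determined minimum* if there are $N\in\mathbb N$ and $\varepsilon>0$ such that $\bar w$ is a strict strong minimum of every problem with the same $U$ and with continuous data satisfying
$$|\tilde f-f|(u,y)\le\varepsilon\operatorname{dist}((u,y),G)^N,\qquad |\tilde\phi-\phi|(\eta)\le\varepsilon|\eta-\bar\eta|^N\tag{3.3}$$
for $u\in U$, $y$ near $\bar y([0,T])$ and $\eta$ near $\bar\eta$.

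This covers smooth perturbations that vanish to order $N$ on $G$ and at $\bar\eta$, provided $\tilde f-f$ is uniformly small for a given $C^{N+1}$ bound. Some smallness is unavoidable, because the minimum condition involves all of $U$.

**Theorem 3.3.** *Let $\bar w$ be a regular extremal of an analytic problem. The following are equivalent:*

*(a) $\bar w$ is a strict Pontryagin minimum;*

*(b) $\bar w$ is a strict strong minimum;*

*(c) sufficiency of some finite order holds;*

*(d) $\bar w$ is a finitely determined minimum.*

*In this case there is a least $\nu\ge2$ for which (3.1) holds, and it is rational. If $\bar u$ is continuous, then also $\sigma\ge c\gamma^{\nu/2}$ for $\|y-\bar y\|_\infty$ small, where $\gamma=\|y-\bar y\|_\infty^2+\|u-\bar u\|_2^2$ is the quadratic order of [15].*

**Theorem 3.4.** *Let $\bar w$ be a regular extremal of an analytic problem. Exactly one of the following holds.*

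*(a) $\bar w$ is a strong minimum, and there are $c,\nu>0$ such that*
$$\sigma(w)\ge c\operatorname{dist}_\rho(w,\{\sigma=0\})^\nu$$
*for all pairs with $\|y-\bar y\|_\infty$ small.*

*(b) There is an analytic curve $x(s)\in X$, $0\le s<s_0$, with $x(0)\in X_0$, such that $w_{x(s)}$ is feasible and $J(w_{x(s)})=-as^N+o(s^N)$ for some $a>0$ and $N\in\mathbb N$.*

*In both cases all Pontryagin minima sufficiently close to $\bar w$ have the same cost as $\bar w$. In particular, a strict minimum is isolated among local minima.*

## 4. Broken extremals

From now on, except in Sections 8 and 10, $\bar w$ is a regular extremal. The letters $c,C$ denote positive constants that may change from line to line.

The multipliers together with zero form a closed convex cone. It contains no line: if $\mu$ and $-\mu$ were both multipliers, $H(\cdot,\bar z^\mu(t))$ would be constant on $U$, contrary to (R1). Hence there is $e\in\mathbb R^{r+1}$ with $\mu e>0$ for all multipliers. Let $M$ be the compact set of multipliers with $\mu e=1$, and put $Z_t=\{\bar z^\mu(t)\mid\mu\in M\}$.

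### 4.1. Minimizers of the Hamiltonian

The following is a form of the stability theorem for strongly regular programs [17].

**Lemma 4.1.** *Let $U'\subset U_0$ be a compact neighborhood of $v_0$ in $U_0$. Suppose that $v_0$ is the only minimizer of $H(\cdot,z_0)$ on $U'$ and that (R2) holds at $(v_0,z_0)$. Then for $z$ near $z_0$ the minimizer $v(z)$ on $U'$ is unique and Lipschitz in $z$, and*
$$H(v,z)\ge H(v(z),z)+c|v-v(z)|^2,\qquad v\in U'.\tag{4.1}$$
*For an analytic problem there are finitely many analytic maps $v_I$ near $z_0$ such that, at each $z$, $v(z)$ is one of the $v_I(z)$.*

The proof is in Section 9.1.

For $\theta\in\Theta$, let $U^\pm$ be the set of points of $U_0$ that are at least as close to $\bar u(\theta\pm)$ as to $\bar u(\theta\mp)$. Lemma 4.1 gives minimizers $v^\pm(z)$ on $U^\pm$ for $z$ near $Z_\theta$. Put
$$S(z)=H(v^-(z),z)-H(v^+(z),z),\qquad Y(v,z)=(f(v,y),-H_y(v,z)).$$
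By the envelope formula, $S$ is $C^1$, and its derivative along each of the two fields $Y(v^\pm(z),z)$ equals $H_y^-f^+-H_y^+f^-$. By (R3), this derivative is at least $c$ near $Z_\theta$.

Choose small disjoint *windows* $[\theta-\kappa,\theta+\kappa]\subset(0,T)$ such that these facts hold near $Z_t$ for all $t$ in the window. For $t$ outside the open windows, Lemma 4.1 with $U'=U_0$ gives a unique minimizer $v(z)$ near $Z_t$. All constants are uniform, by compactness.

### 4.2. The flow with jumps of the costate

For small $h$, take a grid $0=t_0<\dots<t_k=T$ of mesh at most $h$ in which each $\theta\in\Theta$ is the midpoint of a cell of length $h$. These are the *switching cells*. Write $|y|_h^2=\sum_{j=0}^k|y(t_j)|^2$.

A *relaxed process* has as its control a measurable family of probability measures on $U_0$. Through the measures $\omega_v$, every process defines a relaxed process with the same trajectory.

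A *broken extremal* is a relaxed process together with a costate $p$ such that, on each cell, the adjoint equation holds and the control is a.e. concentrated on minimizers of $H$. The costate may have jumps $q_j=p(t_j-)-p(t_j+)$. The *parameter* of a broken extremal is
$$\xi=(y(0),p(0+),q_1,\dots,q_{k-1}).$$
The parameters $(\bar y(0),p^\mu(0),0,\dots,0)$, $\mu\in M$, form a compact set $\Xi_0$.

**Lemma 4.2.** *For each grid there is a compact semialgebraic neighborhood $\Xi$ of $\Xi_0$ with the following properties.*

*(a) For $\xi\in\Xi$ there is exactly one broken extremal with parameter $\xi$, and it is an ordinary process $w_\xi=(u_\xi,y_\xi)$. Write $z_\xi=(y_\xi,p_\xi)$. Outside the windows, $u_\xi=v(z_\xi)$. In each window, $u_\xi$ passes from $v^-(z_\xi)$ to $v^+(z_\xi)$ at one time $\theta_\xi$, and $|\theta_\xi-\theta|\le h/4$. The process $w_\xi$ is $\rho$-Lipschitz in $\xi$ and equals $\bar w$ on $\Xi_0$.*

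*(b) For every control $u$ there are measurable functions $d\ge0$ and $0\le\chi\le1$, with $\chi=0$ outside the windows, such that*
$$\mathcal E(t):=H(u,z_\xi)-H(u_\xi,z_\xi)\ge c\,d^2+c\,\chi\,|t-\theta_\xi|,\tag{4.2}$$
$$\psi(u,z_\xi)-\psi(u_\xi,z_\xi)=\chi\operatorname{sign}(\theta_\xi-t)\,\Delta\psi+O(d).\tag{4.3}$$
*Here $\psi(v,z)$ is any of $v$, $f$, $H_y$, and $\Delta\psi=\psi(v^+(z_\xi),z_\xi)-\psi(v^-(z_\xi),z_\xi)$. The constants in (4.2) and (4.3) do not depend on the grid.*

The proof is in Section 9.2.

## 5. Auxiliary assertions

For $\xi\in\Xi$ and a process $w$, put $\delta y=y-y_\xi$, $E=\int_0^T\mathcal E\,dt$, and
$$\ell_\xi(\delta y)=p_\xi(T-)\delta y(T)-p_\xi(0+)\delta y(0)+\sum_{j=1}^{k-1}q_j\delta y(t_j).$$
Integrating $\frac d{dt}(p_\xi\delta y)$ over the cells gives
$$\ell_\xi(\delta y)=E+R,\qquad R=\int_0^T\big(H(u,y,p_\xi)-H(u,z_\xi)-H_y(u_\xi,z_\xi)\delta y\big)\,dt.\tag{5.1}$$

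The first lemma says that, on a fine grid, all loss of convexity is controlled by the grid values of the state.

**Lemma 5.1.** *One can choose the grid, the set $\Xi$ and a constant $K_0$ so that, for all $\xi\in\Xi$ and all processes with $\|y-\bar y\|_\infty$ small,*
$$\ell_\xi(\delta y)\ge\tfrac12E-K_0|\delta y|_h^2,\qquad \rho(w,w_\xi)^2\le C(E+|\delta y|_h^2),\tag{5.2}$$
$$\rho(w,\bar w)^2\le C\|y-\bar y\|_\infty.\tag{5.3}$$

The proof is in Section 9.3. We fix this grid. By (5.3), strong and Pontryagin minima coincide at $\bar w$.

For $\xi\in\Xi_0$ we have $\ell_\xi(\delta y)=\mu\phi(w)+O(|\delta y|_h^2)$ and $\mu\phi(w)\le C\sigma(w)$. Hence
$$E+\rho(w,\bar w)^2\le C\big(\sigma(w)+\|y-\bar y\|_\infty^2\big)\qquad(\xi\in\Xi_0).\tag{5.4}$$

The second lemma takes the place of a constraint qualification.

**Lemma 5.2.** *There are distinct times $s_1,\dots,s_L\in(0,T)$, outside $\Theta$ and the grid, and values $v_1,\dots,v_L\in U$ with the following property. For small $\alpha=(\alpha_0,\dots,\alpha_L)\in\mathbb R^n\times\mathbb R_+^L$, let $w_{\xi,\alpha}$ be the process with initial state $y_\xi(0)+\alpha_0$ whose control is $v_l$ on $[s_l,s_l+\alpha_l)$ and $u_\xi$ elsewhere. If $\operatorname{dist}(\xi,\Xi_0)$ and $\tau\ge0$ are small and $|b|\le c\tau$, then for some $\alpha$ with $|\alpha|\le C\tau$,*
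$$\phi(w_{\xi,\alpha})\preceq\phi(w_\xi)+\tau e+b.$$

The proof is in Section 9.4. We let $X$ be the product of $\Xi$ and a small closed box of admissible $\alpha$ that is a relative neighborhood of zero. We write $x=(\xi,\alpha)$ and $X_0=\Xi_0\times\{0\}$. By Lemma 4.2, the family $w_x$ is $\rho$-Lipschitz.

**Lemma 5.3.** *For an analytic problem, and for $X$ small enough, the map $(x,t)\mapsto y_x(t)$ is subanalytic. Hence so is $x\mapsto\phi(w_x)$.*

The proof is in Section 9.5.

## 6. Proof of Theorem 3.1

Let
$$\Lambda=\{\mu\mid\mu_i\ge0\ (i\le r_1),\ \ \mu e=1,\ \ |\mu|\le1+\max\nolimits_M|\cdot|\}.$$
This set is compact and convex, and it contains $M$. Choose $K_1$ so that the first-order Taylor remainder of $\mu\phi$ near $\bar\eta$ is at most $K_1|\delta\eta|^2$ for all $\mu\in\Lambda$. Put $K=K_0+K_1+1$.

**Step 1. An auxiliary problem.** Fix $\hat\mu\in M$. By (5.2), applied at the corresponding point of $\Xi_0$, there is $\varepsilon_0>0$ such that
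$$\hat\mu\phi(w')+K|y'-\bar y|_h^2\ge c\|y'-\bar y\|_\infty^2\tag{6.1}$$
for all processes with $\|y'-\bar y\|_\infty\le2\varepsilon_0$. Relaxed controls can be approximated weakly by ordinary ones, with uniform convergence of the trajectories. So (6.1) and (5.3) extend to relaxed processes with $\|y'-\bar y\|_\infty\le\varepsilon_0$. In (5.3), the $L^1$ distance then means $\iint|v-\bar u(t)|\,du'_t(v)\,dt$.

Given a process $w$ close to $\bar w$, minimize
$$\mathcal F(w')=\max_{\mu\in\Lambda}\mu\big(\phi(w')-\phi(w)\big)+K|y'-y|_h^2$$
over this compact set of relaxed processes. Let $w'$ be a minimizer. Comparison with $w$, together with (6.1), gives
$$0\ge\mathcal F(w')\ge c\|y'-\bar y\|_\infty^2-C\|y-\bar y\|_\infty .$$
Thus $w'\to\bar w$ as $w\to\bar w$. In particular, the restriction $\|y'-\bar y\|_\infty\le\varepsilon_0$ is inactive.

**Step 2. The minimizer is a broken extremal.** Vary the initial state of $w'$ in an arbitrary direction, and its control along a segment towards an arbitrary relaxed control. The one-sided derivative of $\mathcal F$ is nonnegative. It is a maximum of expressions that are affine in the variation and in $\mu$, taken over the compact convex set of $\mu\in\Lambda$ that attain the maximum in $\mathcal F(w')$. By the minimax theorem, a single such $\mu'$ gives a nonnegative expression for all variations.

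Put $q_j=2K(y'(t_j)-y(t_j))^\top$ for $0\le j\le k$. Let $p'$ solve the adjoint equation backwards from $p'(T-)=\mu'\phi_{y_T}(\eta')+q_k$, with jumps $q_1,\dots,q_{k-1}$. Integration by parts shows that
$$-p'(0+)=\mu'\phi_{y_0}(\eta')+q_0,$$
and that the control of $w'$ is a.e. concentrated on minimizers of $H(\cdot,y',p')$. So $w'$ is a broken extremal. Let $\xi$ be its parameter.

As $w\to\bar w$, we have $q_j\to0$ and $w'\to\bar w$. The adjoint equation, the boundary conditions and the minimum condition pass to the limit along any subsequence on which $\mu'$ converges. Hence every limit point of $\mu'$ lies in $M$, and $\operatorname{dist}(\xi,\Xi_0)\to0$. By Lemma 4.2, $w'=w_\xi$ is an ordinary process when $w$ is close enough to $\bar w$.

**Step 3. The gain.** Set $\tau=\mu'(\phi(w)-\phi(w_\xi))$ and $\delta y=y-y_\xi$. Then $\tau\to0$ as $w\to\bar w$. By Step 2,
$$\ell_\xi(\delta y)=\mu'\phi'(\eta')\delta\eta-2K|\delta y|_h^2 .$$
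Taylor's formula and (5.2) now give
$$\tau\ge\tfrac12E+(2K-K_0-K_1)|\delta y|_h^2\ge\tfrac12E+|\delta y|_h^2\ge c\,\rho(w,w_\xi)^2.\tag{6.2}$$

**Step 4. The constraints.** Let $D=\phi(w_\xi)-\phi(w)+\tau e$. By the choice of $\mu'$, we have $\mu D\le0$ on $\Lambda$ and $\mu'D=0$. Since $\mu'$ is close to $M$, the norm bound in the definition of $\Lambda$ is inactive at $\mu'$.

Take any $\mu$ with $\mu_i\ge0$ for $i\le r_1$. For small $s>0$, a positive multiple of $\mu'+s\mu$ lies in $\Lambda$. Therefore $\mu D\le0$. This means $D\preceq0$, that is,
$$\phi(w_\xi)+\tau e\preceq\phi(w).$$
For $|b|\le c\tau$, Lemma 5.2 provides $x=(\xi,\alpha)$ with $|\alpha|\le C\tau$ and $\phi(w_x)\preceq\phi(w)+b$. By (6.2),
$$\rho(w,w_x)\le\rho(w,w_\xi)+C|\alpha|\le C\sqrt\tau .$$
This proves (3.2). The last assertion of the theorem is Lemma 5.3. □

## 7. Proofs of Corollary 3.2 and Theorems 3.3 and 3.4

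It suffices to prove the lower bounds for $\sigma$ in this section for processes with small $\sigma$. Indeed, they are trivial when $\sigma$ is bounded away from zero. If $\sigma(w)$ is small, replace $y$ by the solution of (2.1) with the same control and initial state. By Gronwall's inequality this changes $y$ by $O(\sigma(w))$, and the new violation is $O(\sigma(w))$.

### 7.1. Proof of Corollary 3.2

Necessity is clear in both parts. For sufficiency in (a), let $w$ be feasible and close to $\bar w$, with $J(w)\le0$. Theorem 3.1 with $b=(-c\tau,0,\dots,0)$ gives a feasible $w_x$ with $J(w_x)\le J(w)-c\tau$. The hypothesis forces $J(w)=0$ and $\tau=0$. Hence $w=w_x$, and both assertions of (a) follow.

Next we show that, if $\bar w$ is a strong minimum, then every nearby process satisfies
$$c\tau\le\sigma(w).\tag{7.1}$$
There is $b'$ with $|b'|\le\sigma(w)$ and $\phi(w)+b'\preceq0$. If (7.1) failed, the choice $b=b'-(c\tau-\sigma(w),0,\dots,0)$ would give a feasible process near $\bar w$ with negative cost. This proves (7.1). Taking $b=0$, we obtain $x$ near $X_0$ with
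$$\sigma(w_x)\le\sigma(w),\qquad\rho(w,w_x)\le C\sigma(w)^{1/2}.\tag{7.2}$$

Now assume the finite-dimensional inequality in (b). If $\sigma(w_x)=0$, then $y_x=\bar y$, so $w_x=\bar w$ by (5.3). By (a), $\bar w$ is a strong minimum. Then (7.2) gives $\|y-\bar y\|_\infty\le C\sigma(w)^{1/\nu}$, and (5.4) gives (3.1). □

### 7.2. Proof of Theorem 3.3

We use the following facts on globally subanalytic sets and maps [4,8]. They include bounded subanalytic sets and restrictions of analytic maps to compact boxes.

(S1) The class is closed under Boolean operations and projections, and hence under first-order definitions. Its subsets of $\mathbb R$ are finite unions of points and intervals.

(S2) A function of one variable in the class has a convergent Puiseux expansion at $0+$. A point in the closure of a set in the class is the endpoint of an analytic curve otherwise lying in the set.

(S3) A continuous subanalytic function $F\ge0$ on a compact subanalytic set, with nonempty zero set $Z$, satisfies $F\ge c\operatorname{dist}(\cdot,Z)^\nu$ for some $c,\nu>0$.

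The equivalence of (a) and (b) follows from (5.3). Each of (c) and (d) implies (b).

**(b) implies (c).** Shrink $X$ so that $\sigma(w_x)=0$ only if $w_x=\bar w$. For small $s>0$, the function
$$F(s)=\min\{\sigma(w_x)\mid x\in X,\ \|y_x-\bar y\|_\infty\ge s\}$$
is positive. It tends to zero with $s$, as one sees by shifting the initial state. It is subanalytic by Lemma 5.3 and (S1). By (S2), $F(s)\sim as^{\nu_0}$ with $a>0$ and $\nu_0$ rational.

Corollary 3.2(b) gives (3.1) with $\nu=\max\{2,\nu_0\}$. The processes realizing $F(s)$ tend to $\bar w$ as $s\to0$, by compactness and strictness. So no exponent below $\nu_0$ is possible, and $\nu$ is the least order.

If $\Theta=\emptyset$, then (4.2) and (4.3) give $\|u-\bar u\|_2^2\le CE$ for $\xi\in\Xi_0$. By (5.4), $\gamma\le C\sigma^{2/\nu}$.

**(c) implies (d).** Fix an integer $N\ge2\nu$. We claim that, for all pairs with $\|y-\bar y\|_\infty$ small,
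$$\int_0^T\operatorname{dist}((u,y),G)^N\,dt+\|y-\bar y\|_\infty^N\le C\sigma(w).\tag{7.3}$$
Suppose this is known. Let $w$ be feasible for a problem satisfying (3.3), with nonpositive cost and with $y$ near $\bar y$. Then $\sigma(w)$ is at most $C\varepsilon$ times the left side of (7.3). For small $\varepsilon$ this forces $\sigma(w)=0$, so $w=\bar w$.

To prove (7.3), let $w$ be a process, take $\xi$ from Section 6, and put $\beta=\sigma(w)^{1/(2\nu)}$. By (6.2), (7.1) and (3.1),
$$E\le C\sigma(w),\qquad\rho(w,w_\xi)+\rho(w_\xi,\bar w)\le C\beta^2 .$$
Between $\theta$ and $\theta_\xi$ we have $|u_\xi-\bar u|\ge c$, so $|\theta_\xi-\theta|\le C\beta^2$. The rest of $[0,T]$ consists of finitely many intervals, of length bounded below, on which $u_\xi-\bar u$ is uniformly Lipschitz. There the $L^1$ bound gives $|u_\xi-\bar u|\le C\beta$.

Let $G_\xi$ be the curve $(u_\xi,y_\xi)$ with its jumps at the times $\theta_\xi$ filled by segments. We have shown that $G_\xi$ lies within distance $C\beta$ of $G$. By (4.3) with $\psi=v$,
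$$\operatorname{dist}((u(t),y_\xi(t)),G_\xi)\le C\big(d+\min\{\chi,|t-\theta_\xi|\}\big).$$
Here the bound by $\chi$ comes from the point $(u_\xi(t),y_\xi(t))$. The bound by $|t-\theta_\xi|$ comes from the segment if $t$ is in a switching cell, and is trivial otherwise. By (4.2), the square of the right side is at most $C\mathcal E(t)$. Since all these distances are bounded and $N\ge2$, the left side of (7.3) is at most $C(E+\beta^N)\le C\sigma(w)$. □

### 7.3. Proof of Theorem 3.4

Suppose that $\bar w$ is a strong minimum. Apply (S3) to $x\mapsto\sigma(w_x)$ on $X$. Since the family is Lipschitz, this gives the error bound for the processes $w_x$. By (7.2) it extends to all nearby processes, with exponent $\max\{2,\nu\}$.

Suppose that $\bar w$ is not a strong minimum. By Corollary 3.2(a) and compactness, the subanalytic set of $x$ with $w_x$ feasible and $J(w_x)<0$ has a point of $X_0$ in its closure. Then (S2), followed by a substitution $s\mapsto s^j$, gives (b).

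Finally, let $w_j\to\bar w$ be Pontryagin minima. Their normalized multipliers accumulate only at multipliers of $\bar w$. After rescaling these multipliers, we get $w_j=w_{\xi_j}$ with $\xi_j\in\Xi$ for large $j$. Thus $(\xi_j,0)$ is a local minimum of $x\mapsto J(w_x)$ on the feasible part of $X$.

The set of local minimum values of this function is countable, since each is the minimum over the trace of a rational ball. It is also subanalytic, and hence finite. Since $J(w_j)\to0$, we have $J(w_j)=0$ for large $j$. □

## 8. Examples

In these examples $a$ is a free constant state variable, and integrals are represented by additional states.

**Example 8.1 (a fractional order).** On $[-1,1]$, with $u\in[0,2]^2$, minimize
$$J=\frac12\int_{-1}^1\big[(u_1-t^2+a)^2+(u_2-t^2-a)^2\big]\,dt .$$
The extremal $\bar a=0$, $\bar u=(t^2,t^2)$ is regular. The second variation vanishes on the critical direction $\delta a=1$, $\delta u=(-1,1)$, so the quadratic conditions are inconclusive. For small $a$,
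$$\min_uJ=\frac12\int_{-1}^1(|a|-t^2)_+^2\,dt=\frac8{15}|a|^{5/2}.$$
Also $\|u-\bar u\|_2\le C(|a|+\sqrt J)$. The least order is therefore $5/2$. It is produced by a boundary arc that is absent from the reference control.

**Example 8.2 (growth of the Hamiltonian is not enough).** On $[0,1]$, let $u\in[0,1]^2$, $\dot y=u_1-u_2$ and $y(0)=a^2$. Minimize
$$J=\int_0^1\big[(u_1+u_2-a)^2+(a\dot y+y)^2\big]\,dt+y(1)^2 .$$
The zero process has a unique multiplier up to scaling. Along it, $H=(u_1+u_2)^2\ge|u|^2$ on $U$. Thus the growth condition (3.6) of [15] and condition (R1) hold, while (R2) fails.

If $J=0$ and $a\ne0$, then $y=a^2e^{-t/a}$, which contradicts $y(1)=0$. If $J=0$ and $a=0$, the process is zero. So zero is a strict global minimum. For small $a>0$, however, the controls
$$u_1=\tfrac a2(1-e^{-t/a}),\qquad u_2=\tfrac a2(1+e^{-t/a})$$
give $J=a^4e^{-2/a}$ and $\rho\ge a$. Sufficiency of finite order fails.

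**Example 8.3 (one regular multiplier is not enough).** On $[0,1]$, let $|u|\le1$, $\dot y=u$ and $y(0)=a^3$. Minimize $\int_0^1u^2dt-a^2$ subject to
$$\int_0^1(au+y)^2dt+y(1)^2\le0 .$$
As above, zero is the only feasible process. Along it $H=\mu_0u^2$, and $\mu_0$ may be positive or zero. All multipliers with $\mu_0>0$ are regular. For small $a>0$, the process $y=a^3e^{-t/a}$ has negative cost, $\sigma=a^6e^{-2/a}$ and $\rho\ge a$. Again no finite order suffices.

## 9. Proofs of basic lemmas

### 9.1. Proof of Lemma 4.1

Near $v_0$ the second group of controls is constant on $U_0$. If the first group is absent, there is nothing more to prove. Otherwise let $I_0$ be the set of active indices at $v_0$, and let $I_+=\{j\mid a_j>0\}$.

By linear independence there are coordinates $\zeta$ centered at $v_0$ with $\zeta_j=-g_j$ for $j\in I_0$. They are analytic if the data are. In these coordinates $U_0$ is the orthant $\{\zeta_j\ge0,\ j\in I_0\}$, and the Hessian of $H$ at the origin represents the Hessian of $H+ag$.

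Hence, on a small box and for $z$ near $z_0$, we have $\partial H/\partial\zeta_j\ge a_j/2$ for $j\in I_+$. By (R2), $H$ is also uniformly strongly convex on the face $\{\zeta_j=0,\ j\in I_+\}$. So its minimizer in the part of the orthant inside the box lies on this face, is unique and Lipschitz in $z$, and satisfies (4.1) there. On the rest of $U'$, (4.1) follows from compactness and the uniqueness of $v_0$.

The active set $I$ of the minimizer satisfies $I_+\subset I\subset I_0$. The minimizer is the unique nearby critical point of $H$ on $\{\zeta_j=0,\ j\in I\}$. For analytic data, this critical point $v_I(z)$ is analytic by the implicit function theorem. □

### 9.2. Proof of Lemma 4.2

Consider a broken extremal whose parameter is close to that of some $\mu\in M$, for as long as $z(t)$ stays near $\bar z^\mu(t)$. Outside the windows it solves the Lipschitz equation $\dot z=Y(v(z),z)$. In a window, $\dot z$ is a convex combination of the vectors $Y(v^\pm(z),z)$. So $S(z(t))$ increases on each cell at a rate at least $c$.

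Along $\bar z^\mu$ we have $|S|\ge c|t-\theta|$, and thus $|S|\ge ch/2$ in the window outside the switching cell. Small jumps of the costate therefore cannot change the sign of $S$. It follows that $S(z(t))$ has exactly one zero $\theta_\xi$ in the window, and that the control is $v^-(z)$ before it and $v^+(z)$ after it. Conversely, this rule defines a broken extremal.

The fields are Lipschitz and the crossing is transversal. Gronwall's inequality gives Lipschitz dependence on $\xi$ of $\theta_\xi$, of $z_\xi$ in the uniform norm, and of $u_\xi$ in $L^1$. In particular $z_\xi$ does stay near $\bar z^\mu$ if $\Xi$ is small. This proves (a). After shrinking $\Xi$ once more, we have $|S(z_\xi(t))|\ge c|t-\theta_\xi|$ throughout the window, with $c$ independent of $h$.

For (b), first let $u(t)\in U_0$. In a window put $\tilde u=v^\pm(z_\xi)$ according as $u(t)\in U^\pm$, resolving ties in favor of $U^-$. Elsewhere put $\tilde u=u_\xi$. Let $d=|u-\tilde u|$, and let $\chi$ be the indicator of $\tilde u\ne u_\xi$. By (4.1),
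$$\mathcal E\ge cd^2+\chi|S(z_\xi)|,$$
which gives (4.2). Formula (4.3) follows from the Lipschitz continuity of $\psi$.

For general $u(t)\in U$, average these relations with respect to $\omega_{u(t)}$. The functions $H$ and $\psi$ are affine in the second group of controls, and Jensen's inequality preserves (4.2). □

### 9.3. Proof of Lemma 5.1

In this proof the constants do not depend on $h$. Since $0\le\chi\le1$, in each window
$$\int\chi|t-\theta_\xi|\,dt\ge\tfrac14\Big(\int\chi\,dt\Big)^2 .$$
Thus (4.2) and (4.3) give
$$\|d\|_2+\|\chi\|_1+\|u-u_\xi\|_1\le C\sqrt E.\tag{9.1}$$
Put $\beta=|\delta y|_h+\sqrt E$. By Gronwall's inequality, $\|\delta y\|_\infty\le C\beta$. This proves the second estimate in (5.2).

For $\xi\in\Xi_0$, identity (5.1) gives $E\le C\|y-\bar y\|_\infty$, and (5.3) follows from (9.1). For general $\xi$ we have $E\le C\|u-u_\xi\|_1$. By taking $\Xi$ and $\|y-\bar y\|_\infty$ small, we may therefore assume $E\le h^3$. Outside the switching cells, $|t-\theta_\xi|\ge h/4$. So the integral of $\chi$ over the other cells is at most $CE/h\le C\sqrt{hE}$.

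On a switching cell $[t_j,t_{j+1}]$, define
$$A(t)=\int_{t_j}^t\chi(s)\operatorname{sign}(\theta_\xi-s)\,ds,\qquad[\psi]=\Delta\psi(\theta_\xi).$$
On the other cells put $A=0$. Then $|A|\le\|\chi\|_1\le C\beta$, and $\Delta\psi=[\psi]+O(h)$ on a switching cell. Formula (4.3) becomes
$$\psi(u,z_\xi)-\psi(u_\xi,z_\xi)=[\psi]\dot A+r_\psi ,$$
where
$$\int_0^T|r_\psi|\,dt\le C\beta,\qquad\int_{\rm cell}|r_\psi|\,dt\le C\sqrt h\,\beta\quad\text{for each cell}.$$

Put $\beta_1=|\delta y|_h+\sqrt h\,\beta$. Integrating the state equation from the left end of a cell, we obtain
$$\delta y(t)=[f]A(t)+O(\beta_1).\tag{9.2}$$
At the right end of a switching cell, $|\delta y|\le\beta_1$. Hence
$$|[f]A(t_{j+1})|\le C\beta_1.\tag{9.3}$$

By Taylor's formula,
$$R=\int_0^T\big([H_y]\dot A+r_{H_y}\big)\delta y\,dt+O(\|\delta y\|_2^2).$$
The number of switching cells is fixed, so (9.2) gives $\|\delta y\|_2^2\le C(\beta_1^2+h\beta^2)\le C\beta\beta_1$. Substitute (9.2) into the integral. All terms are $O(\beta\beta_1)$, except possibly
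$$\int_{t_j}^{t_{j+1}}[H_y][f]A\dot A\,dt=\tfrac12[H_y][f]A(t_{j+1})^2$$
on the switching cells. By (9.3), these terms are $O(\beta\beta_1)$ as well. Therefore
$$|R|\le C\beta\beta_1\le C|\delta y|_h\big(|\delta y|_h+\sqrt E\big)+C\sqrt h\,\big(|\delta y|_h^2+E\big).$$
For small $h$, this is at most $\frac12E+K_0|\delta y|_h^2$. Together with (5.1), it proves the first estimate in (5.2). □

### 9.4. Proof of Lemma 5.2

Let $\Phi(t,s)$ be the transition matrix of the linearized state equation along $\bar w$. Let $\mathcal C\subset\mathbb R^{r+1}$ be the convex cone generated by all $b\succeq0$ and by the vectors
$$\big(\phi_{y_0}+\phi_{y_T}\Phi(T,0)\big)\zeta,\qquad\phi_{y_T}\Phi(T,s)\big(f(v,\bar y(s))-f(\bar u(s),\bar y(s))\big).$$
Here the derivatives of $\phi$ are taken at $\bar\eta$, $\zeta\in\mathbb R^n$, $v\in U$, and $s\in(0,T)$ lies outside $\Theta$ and the grid.

The nonzero elements of the dual cone of $\mathcal C$ are exactly the multipliers. They are all positive on $e$, so $e\in\operatorname{int}\mathcal C$. Choose a simplex with vertices in $\mathcal C$ that contains $e$ in its interior. Its vertices involve finitely many pairs $(s_l,v_l)$. A small perturbation makes the $s_l$ distinct.

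Let $\mathcal D\alpha$ be the corresponding linear combination of the displayed vectors, with $\zeta=\alpha_0$. Barycentric coordinates give a closed ball $B$ with center $e$ and some radius $2c$, and an affine map $\alpha:B\to\mathbb R^n\times\mathbb R^L_+$, such that $\mathcal D\alpha(b')\preceq b'$ on $B$.

As $\operatorname{dist}(\xi,\Xi_0)\to0$, the control $u_\xi$ tends to $\bar u$ in $L^1$, and uniformly near each $s_l$. The usual expansion for needle variations therefore gives
$$\phi(w_{\xi,\tau\alpha(b')})=\phi(w_\xi)+\tau\mathcal D\alpha(b')+\tau\epsilon(b').$$
Here $\epsilon$ is continuous on $B$, and $|\epsilon|\le c$ when $\tau>0$ and $\operatorname{dist}(\xi,\Xi_0)$ are small.

For $|b|\le c\tau$, the map $b'\mapsto e+b/\tau-\epsilon(b')$ sends $B$ into itself. At a Brouwer fixed point, $\alpha=\tau\alpha(b')$ has the required property. For $\tau=0$ take $\alpha=0$. □

### 9.5. Proof of Lemma 5.3

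Cover the compact sets of reference points by finitely many balls of the kind given by Lemma 4.1. Use $U'=U_0$ outside the windows and $U'=U^\pm$ inside them. We may assume that the maps $v_I$ are analytic near the closed balls.

Cut $[0,T]$ at the grid points, at the ends of the windows, at the times $\theta_\xi$, and at the points of a fixed fine partition. If $\Xi$ is small, then on each piece $z_\xi$ stays in one ball, and $u_\xi$ is continuous and takes one of the values $v_I(z_\xi)$. By Lemma 10.1 below, $z_\xi$ consists of at most $N$ arcs, with $N$ independent of $\xi$, each solving one analytic equation $\dot z=Y(v_I(z),z)$. After a further bounded subdivision, each arc is given by a local analytic flow restricted to a compact box.

By the uniqueness in Lemma 4.2, $z_\xi$ is characterized by the following statement. There exist at most $N$ consecutive arcs of these flows, covering $[0,T]$, with the initial point and the jumps prescribed by $\xi$, such that at every time of each arc the point $v_I(z)$ belongs to $U_0$ and minimizes $H(\cdot,z)$ there.

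This is a finite union of first-order conditions on finitely many times and points, involving only restricted analytic functions. By (S1), $(\xi,t)\mapsto z_\xi(t)$ is subanalytic.

To obtain $y_{\xi,\alpha}$, cut the arcs also at $s_l$ and $s_l+\alpha_l$. On each arc adjoin the analytic equation $\dot{\tilde y}=f(v_I(z),\tilde y)$ or $\dot{\tilde y}=f(v_l,\tilde y)$, as appropriate. The same argument applies to the enlarged system. □

## 10. The number of switchings of a continuous selection of analytic feedbacks

This section does not depend on the preceding ones. Intervals are allowed to be single points.

**Lemma 10.1.** *Let $Y(v,z)$ be analytic, and let $v_1,\dots,v_q$ be analytic near a closed ball $W$. For each $T$ there is $N$ with the following property. Let $z:I\to W$ solve $\dot z=Y(u,z)$ on an interval of length at most $T$, where $u$ is continuous and $u(t)\in\{v_1(z(t)),\dots,v_q(z(t))\}$ for all $t$. Then $I$ splits into at most $N$ intervals, on each of which $u=v_i(z)$ for a single $i$.*

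Call a vector function *$\varepsilon$-straight* on an interval if it vanishes identically there, or if it never vanishes and its direction stays within $\varepsilon$ of a fixed unit vector. The next lemma combines a block form of Pólya's factorization with a vector Rolle argument in the spirit of Khovanskii and Yakovenko [9].

**Lemma 10.2.** *Let absolutely continuous functions $k_0,\dots,k_{m-1}:I\to\mathbb R^l$ satisfy*
$$\dot k_j=k_{j+1}+\sum_{i\le j}B_{ji}(t)k_i,\qquad k_m=0,\tag{10.1}$$
*where $|B_{ji}|\le b$ and $|I|\le T$. Then $I$ splits into intervals on which $k_0$ is $\varepsilon$-straight, and their number is bounded in terms of $m,l,b,T,\varepsilon$.*

*Proof.* Divide $I$ into intervals of small length $h$. Rescale each to $[0,1]$ and replace $k_j$ by $h^jk_j$. This makes the $B_{ji}$ as small as we wish. Write the system as $\dot k=(\mathcal N+B)k$, where $\mathcal N$ is the upper block shift and $B$ is block lower triangular.

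The fundamental matrix normalized at $0$ is uniformly close to the upper unitriangular matrix $e^{t\mathcal N}$. So it factors as $L(t)R(t)$, where $L$ is block lower triangular and close to the identity, $R$ is block upper unitriangular, and both are absolutely continuous. Then
$$\dot RR^{-1}=L^{-1}(\mathcal N+B)L-L^{-1}\dot L .$$
The left side is strictly block upper triangular. The right side vanishes above the first block superdiagonal, where its entries are $L_{jj}^{-1}L_{j+1,j+1}$. Hence $\kappa=L^{-1}k=Rk(0)$ satisfies
$$\dot\kappa_{m-1}=0,\qquad\dot\kappa_j=L_{jj}^{-1}L_{j+1,j+1}\kappa_{j+1},\qquad k_0=L_{00}\kappa_0.\tag{10.2}$$

We claim that if $\dot\kappa_j$ is $\delta$-straight on an interval, with $\delta$ small, then the interval splits into $O(1/\delta)$ intervals on which $\kappa_j$ is $O(\delta)$-straight. This is clear if $\dot\kappa_j\equiv0$. Otherwise let $\omega$ be the fixed unit vector, and let $t_*$ minimize $|\langle\kappa_j,\omega\rangle|$ on the closure of the interval. The function $s(t)=\langle\kappa_j(t)-\kappa_j(t_*),\omega\rangle$ is strictly increasing, and
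$$\kappa_j(t)=\kappa_j(t_*)+s\omega+O(\delta|s|),\qquad|\kappa_j(t_*)+s\omega|\ge|s| .$$
So for $t\ne t_*$, the direction of $\kappa_j(t)$ is within $O(\delta)$ of that of $\kappa_j(t_*)+s\omega$. The latter moves monotonically along at most half a great circle, or is constant on each side of $t_*$. Cutting at $t_*$, and cutting this half circle into arcs of length $\delta$, proves the claim.

Multiplication by a matrix within $\delta$ of the identity changes directions by $O(\delta)$. Apply this fact and the claim to (10.2), for $j=m-2,\dots,0$. If $\delta$ and then $h$ are chosen small enough, the lemma follows. □

*Proof of Lemma 10.1.* We use induction on $q$; the case $q=1$ is trivial. Put $k_0=(v_2-v_1,\dots,v_q-v_1)$. Let $k_j$ be its $j$th Lie derivative along $Y_1(z)=Y(v_1(z),z)$.

The ring of analytic germs at a point is Noetherian. So near each point of $W$, for some $m\ge1$, the function $k_m$ is a linear combination of $k_0,\dots,k_{m-1}$ with analytic matrix coefficients. Since $W$ is compact and the speed of $z$ is bounded, a bounded subdivision of $I$ lets us assume that one such relation, with bounded coefficients, holds along $z$.

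We have
$$|\dot z-Y_1(z)|\le C|u-v_1(z)|\le C|k_0(z)| .$$
Hence the functions $k_j(z(t))$, $j<m$, satisfy a system (10.1) with uniformly bounded measurable coefficients. By Lemma 10.2, we may assume that $k_0(z(t))$ is $\varepsilon$-straight, with $\varepsilon=q^{-3/2}/4$. If it vanishes identically, any index $i$ will do.

Otherwise let $(\omega_2,\dots,\omega_q)$ be the fixed unit vector, and put $\omega_1=0$. Each vector $(v_i-v_1)/|k_0|$ stays in the closed $\varepsilon$-ball about $\omega_i$. Some $|\omega_i|$ is at least $q^{-1/2}$, so the union of these $q$ balls is disconnected. The continuous curve $(u-v_1)/|k_0|$ stays in one of its components. Thus $u$ uses only a proper subset of the indices, and the induction hypothesis applies. □
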